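# ON THE OPTIMALITY CONDITION FOR THE SPECTRAL RADIUS AT NONDEFECTIVE EIGENVALUES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho(x)$ be the spectral radius of a real square matrix that depends affinely on $x\in\mathbb R^m$. Suppose that at $x_0$ the eigenvalues of maximum modulus are nonzero and nondefective, and that a certain linear system defining "dual matrices" has a unique solution. Overton and Womersley showed that $x_0$ is then a first-order local minimizer of $\rho$ if and only if each dual matrix is a nonnegative multiple of the identity. This note gives a short, self-contained proof. One rank-one test matrix and the Cauchy–Schwarz inequality replace the five cases of the original argument, and a classical determinant identity replaces its appeal to analytic perturbation theory. Under the same assumptions, the test matrix also answers a question of Overton and Womersley: if a descent direction exists, there is one that splits each real multiple eigenvalue of maximum modulus into distinct real eigenvalues.

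**Key words.** spectral radius, nonsmooth optimization, nondefective eigenvalue, dual matrix, descent direction

**AMS subject classifications.** 15A18, 65K10, 90C26

## 1. Introduction.

Given real $n\times n$ matrices $A_0,\dots,A_m$, put

$$A(x)=A_0+\sum_{k=1}^m \xi_kA_k,\qquad x=(\xi_1,\dots,\xi_m)^T\in\mathbb R^m. \tag{1.1}$$

Write $\rho(x)$ for the spectral radius of $A(x)$, and let $f(x)=\frac12\rho(x)^2$. Fix a point $x_0$. We assume $\rho(x_0)>0$, since otherwise $x_0$ is a global minimizer. A vector $d\in\mathbb R^m$ is a *descent direction* if

$$f'(x_0;d)=\lim_{\tau\to0^+}\frac{f(x_0+\tau d)-f(x_0)}{\tau} \tag{1.2}$$

is negative, and $f$ has a *first-order local minimum* at $x_0$ if there is no descent direction. Using $\rho$ in place of $f$ gives the same notions. The problem is to recognize a first-order local minimum from data computed at $x_0$.

Call an eigenvalue of $A(x_0)$ *active* if its modulus is $\rho(x_0)$. If the active eigenvalues are simple, $f$ is locally a maximum of smooth functions, and Lagrange multipliers settle the matter. If $A(x)$ is always symmetric, $f$ is convex, and the multipliers become positive semidefinite matrices (Fletcher (1985), Overton (1988)). In general $f$ is neither convex nor Lipschitz. The main theorem of Overton and Womersley (1988, Thm. 5.1) treats nondefective active eigenvalues of any multiplicity. It says that, when the matrix multipliers are uniquely determined, first-order optimality holds exactly when all of them are nonnegative multiples of the identity.

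Their proof takes the directional derivatives of the eigenvalues from Kato (1984). Sufficiency then follows from a trace inequality. For necessity, they distinguish five ways in which the condition can fail: an off-diagonal entry in the real part of a multiplier, the same in the imaginary part, unequal diagonal entries in the real part, the same in the imaginary part, and a negative scalar multiplier. A test matrix is chosen for each case, and a sign is then adjusted to obtain descent.

Later work has aimed at greater generality. Burke and Overton (1994) studied directional differentiability for analytic matrix functions. Burke and Overton (2001) found the regular subdifferential of the spectral abscissa at a matrix with arbitrary Jordan structure, and Burke and Eaton (2018) extended this to a class of functions that includes the spectral radius. The scalar form of the multipliers is visible in those formulas, but they rest on a much longer analysis of subgradients in terms of the Jordan form.

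The proof given here keeps the framework of Overton and Womersley, namely their dual system, its transpose, and their trace inequality. It removes the case analysis. For a multiplier $W$ and a unit vector $u$, we use the test matrix

$$vu^*,\qquad v=Wu-\|Wu\|\,u, \tag{1.3}$$

where $\|\cdot\|$ is the Euclidean norm. This yields a direction with $f'(x_0;d)\le-\frac12\|v\|^2$. At a first-order minimum, therefore, $Wu=\|Wu\|u$ for all unit vectors $u$, which shows at once that $W$ is scalar, real, and nonnegative. Rank-one test matrices already occur in Overton (1988) and in Overton and Womersley (1988); the contribution of this note is the choice (1.3), which we have not seen elsewhere.

Section 2 proves the formula for $f'(x_0;d)$ from first principles, and § 3 proves the theorem. Section 4 is not needed for the proof; it uses (1.3) to answer the question about real splitting.

## 2. Directional derivatives.

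Assume from now on that every active eigenvalue is nondefective. Let $\lambda_1,\dots,\lambda_r$ be the distinct real active eigenvalues, and $\lambda_{r+1},\dots,\lambda_{r+s}$ the distinct active eigenvalues with positive imaginary part. The index $j$ runs from $1$ to $r+s$. Let $t_j$ be the multiplicity of $\lambda_j$, and put $\mathbb F_j=\mathbb R$ for $j\le r$ and $\mathbb F_j=\mathbb C$ for $j>r$. Choose $P_j,Q_j\in\mathbb F_j^{\,n\times t_j}$ with

$$A(x_0)Q_j=\lambda_jQ_j,\qquad P_j^TA(x_0)=\lambda_jP_j^T,\qquad P_j^TQ_j=I.$$

For $d=(\delta_1,\dots,\delta_m)^T\in\mathbb R^m$, define

$$C_j(d)=\bar\lambda_j\sum_{k=1}^m\delta_k\,P_j^TA_kQ_j\in\mathbb F_j^{\,t_j\times t_j}. \tag{2.1}$$

Let $\alpha(M)$ denote the largest real part of an eigenvalue of $M$.

The following formula is Lemma 3.4 of Overton and Womersley (1988). We prove it by scaling the characteristic determinant, a device of Lidskii (1966); see also Moro, Burke, and Overton (1997). The only outside result needed is Hurwitz's theorem (Conway (1978, Chap. VII, § 2)): if entire functions $p_\tau$ converge locally uniformly to $p$ as $\tau\to0^+$, and $p$ has no zero on the boundary of a given disc, then for small $\tau$ the functions $p_\tau$ and $p$ have equally many zeros in the disc, counting multiplicity. In particular, eigenvalues depend continuously on the matrix.

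**LEMMA 2.1.** *If the active eigenvalues are nondefective, then for every $d\in\mathbb R^m$,*

$$f'(x_0;d)=\max_j\,\alpha(C_j(d)). \tag{2.2}$$

*Proof.* Fix $j$ and drop it from the notation. Complete the columns of $Q$ to a basis of $\mathbb C^n$ by a basis of $\ker P^T$, which is invariant under $A(x_0)$. In this basis, $A(x_0)$ and $D=\sum_k\delta_kA_k$ become

$$\begin{bmatrix}\lambda I&0\\0&R\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}B&D_{12}\\D_{21}&D_{22}\end{bmatrix},$$

where $B=P^TDQ$ and $R-\lambda I$ is nonsingular. (If $t=n$, only the leading blocks are present.) Taking a factor $\tau$ out of each of the first $t$ rows gives

$$\tau^{-t}\det\bigl(A(x_0+\tau d)-(\lambda+\tau z)I\bigr)=\det\begin{bmatrix}B-zI&D_{12}\\ \tau D_{21}&R-\lambda I+\tau(D_{22}-zI)\end{bmatrix}.$$

As $\tau\to0^+$, the right side tends to $\det(B-zI)\det(R-\lambda I)$, locally uniformly in $z$. By Hurwitz's theorem, the $t$ eigenvalues of $A(x_0+\tau d)$ that tend to $\lambda$ are therefore

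$$\lambda+\tau\mu_l+o(\tau),\qquad l=1,\dots,t, \tag{2.3}$$

where $\mu_1,\dots,\mu_t$ are the eigenvalues of $B$. Now

$$\tfrac12|\lambda+\tau\mu_l+o(\tau)|^2=f(x_0)+\tau\operatorname{Re}(\bar\lambda\mu_l)+o(\tau),$$

and the numbers $\bar\lambda\mu_l$ are the eigenvalues of $C(d)$. Conjugate eigenvalues have the same modulus, and by continuity the inactive eigenvalues do not attain the maximum modulus for small $\tau$. Maximizing over $l$ and $j$ gives (2.2). □

## 3. Optimality conditions.

Use the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. *Dual matrices* are matrices $W_j\in\mathbb F_j^{\,t_j\times t_j}$ that satisfy

$$\sum_j\langle W_j,C_j(d)\rangle=0\ \text{ for all }d,\qquad \sum_j\operatorname{Re}\operatorname{tr}W_j=1,\qquad \operatorname{Im}\operatorname{tr}W_j=0\ \text{ for }j>r. \tag{3.1}$$

The first condition need only be imposed for the $m$ coordinate directions. With $W_j=U_j+iV_j$, (3.1) is exactly the real linear system (5.4)–(5.6) of Overton and Womersley (1988). Their hypothesis is that this system is solvable and its coefficient matrix has full column rank, that is, that it has a unique solution.

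The transpose of (3.1) is the system

$$C_j(d)+(\delta_0+i\varepsilon_j)I=E_j,\qquad j=1,\dots,r+s, \tag{3.2}$$

in the real unknowns $d,\delta_0,\varepsilon_{r+1},\dots,\varepsilon_{r+s}$, with $\varepsilon_j=0$ for $j\le r$. Indeed, pairing the left sides of (3.2) with arbitrary matrices $W_j$ gives

$$\sum_j\langle W_j,C_j(d)\rangle+\delta_0\sum_j\operatorname{Re}\operatorname{tr}W_j+\sum_{j>r}\varepsilon_j\operatorname{Im}\operatorname{tr}W_j. \tag{3.3}$$

So if (3.1) has full column rank, (3.2) is solvable for every choice of the $E_j\in\mathbb F_j^{\,t_j\times t_j}$.

**THEOREM 3.1** (Overton and Womersley). *Suppose that the active eigenvalues of $A(x_0)$ are nonzero and nondefective, and that (3.1) has a unique solution $W_1,\dots,W_{r+s}$. Then $f$ has a first-order local minimum at $x_0$ if and only if $W_j=\kappa_jI$ with $\kappa_j$ real and nonnegative for every $j$.*

*Proof.* Suppose $W_j=\kappa_jI$ with $\kappa_j\ge0$. Then $\sum_j\kappa_jt_j=1$, and for every $d$, (3.1) and (2.2) give

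$$0=\sum_j\kappa_j\operatorname{Re}\operatorname{tr}C_j(d)\le\sum_j\kappa_jt_j\,\alpha(C_j(d))\le f'(x_0;d).$$

For the converse, note that by (2.2), (3.1), and (3.3), every solution of (3.2) satisfies

$$f'(x_0;d)=\max_j\alpha(E_j)-\delta_0,\qquad \delta_0=\sum_j\langle W_j,E_j\rangle. \tag{3.4}$$

Fix an index $h$ and a unit vector $u\in\mathbb F_h^{\,t_h}$. Put $w=W_hu$ and $v=w-\|w\|u$, and solve (3.2) with

$$E_h=vu^*,\qquad E_j=0\quad(j\ne h). \tag{3.5}$$

The only eigenvalue of $vu^*$ that can be nonzero is $u^*v$, and by the Cauchy–Schwarz inequality

$$\operatorname{Re}u^*v=\operatorname{Re}u^*w-\|w\|\le0.$$

Hence $\alpha(E_j)\le0$ for all $j$. Moreover,

$$\delta_0=\langle W_h,vu^*\rangle=\operatorname{Re}w^*v=\|w\|^2-\|w\|\operatorname{Re}w^*u=\tfrac12\|v\|^2.$$

Thus (3.4) gives

$$f'(x_0;d)\le-\tfrac12\|v\|^2. \tag{3.6}$$

At a first-order local minimum we must have $v=0$, that is, $W_hu=\|W_hu\|u$ for every unit vector $u$. The coordinate vectors show that $W_h$ is diagonal with real nonnegative entries, and $u=t_h^{-1/2}(1,\dots,1)^T$ shows that these entries are equal. □

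*Remark.* The proof is constructive. If the condition fails for $W_h$, one of the $t_h+1$ vectors just named has $v\ne0$, and one solution of (3.2) then gives a descent direction.

*Remark.* For $r=1$ and $s=0$, the condition is $W_1=I/t_1$, or equivalently $\operatorname{tr}P_1^TA_kQ_1=0$ for all $k$. This is Theorem 4.3 of Overton and Womersley (1988).

*Remark.* The same proof applies to $g(x)=\alpha(A(x))$. Call an eigenvalue active if its real part is $g(x_0)$, omit the factor $\bar\lambda_j$ from (2.1), and take real parts in (2.3). This gives (2.2) for $g$, and § 3 uses nothing else about the objective function. Here the active eigenvalues must still be nondefective, but they may be zero.

## 4. Descent directions that split the active eigenvalues.

After their Theorem 4.4, Overton and Womersley ask whether descent can be obtained by splitting a real multiple eigenvalue into distinct real eigenvalues. They give a real splitting when the dual matrix has a negative eigenvalue, and they report examples in which one exists without this condition. The condition is in fact never needed.

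**COROLLARY 4.1.** *Under the hypotheses of Theorem 3.1, suppose that $f$ does not have a first-order local minimum at $x_0$. Then there is a descent direction $d$ such that, for all small $\tau>0$ and all $j$, the $t_j$ eigenvalues of $A(x_0+\tau d)$ near $\lambda_j$ are distinct, and are real if $\lambda_j$ is real.*

*Proof.* By Theorem 3.1, there are $h$ and $u$ for which $v\ne0$. The matrices (3.5) then satisfy

$$\max_j\alpha(E_j)-\sum_j\langle W_j,E_j\rangle<0. \tag{4.1}$$

Each $E_j$ has all its eigenvalues in $\mathbb F_j$, so it is similar over $\mathbb F_j$ to a triangular matrix. By changing the diagonal of that matrix slightly, we can give each $E_j$ distinct eigenvalues in $\mathbb F_j$ while preserving (4.1). Solve (3.2) for these new right sides. By (3.4), $d$ is a descent direction.

Each $C_j(d)=E_j-(\delta_0+i\varepsilon_j)I$ has distinct eigenvalues in $\mathbb F_j$. So the numbers $\mu_l$ in (2.3) are distinct, and they are real if $j\le r$. For a small fixed $\eta>0$ and all small $\tau>0$, the discs of radius $\eta\tau$ about the points $\lambda_j+\tau\mu_l$ are therefore disjoint, and each contains exactly one eigenvalue of $A(x_0+\tau d)$. If $j\le r$, each disc is symmetric about the real axis. Since $A(x_0+\tau d)$ is real, the eigenvalue in that disc is real. □

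*Example 4.1.* Take $x_0=0$ and

$$A(x)=\begin{bmatrix}1+7\xi_1&\xi_2\\ \xi_3&1-\xi_1\end{bmatrix}.$$

With $P_1=Q_1=I$, the unique solution of (3.1) is $W_1=\operatorname{diag}(\frac18,\frac78)$, which is positive definite but not scalar. For $u=(1,1)^T/\sqrt2$ we find $\|W_1u\|=\frac58$ and

$$vu^*=\frac18\begin{bmatrix}-2&-2\\1&1\end{bmatrix},\qquad \delta_0=\frac5{64},\qquad d=\frac1{64}(-3,-16,8)^T.$$

The eigenvalues of $A(\tau d)$ are $1-5\tau/64$ and $1-13\tau/64$. They are real and distinct, and (3.6) holds with equality.

The example also shows why a rank hypothesis is needed. If $\xi_2$ and $\xi_3$ are fixed at zero, then $\rho=\max(|1+7\xi_1|,|1-\xi_1|)$ is minimized at $\xi_1=0$. The system (3.1) now has many solutions, and none of them is a multiple of the identity.

Like the original theorem, the results above say nothing about defective active eigenvalues, and they concern first-order local minima only.
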